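# Uniform Agreement under Approximate Certainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shared observations are widely expected to bring Bayesian individuals to agreement. Acemoglu, Chernozhukov and Yildiz showed that slight doubt about the meaning of the signals can prevent this. Their tail criterion concerns beliefs after infinitely many signals, with doubt generated by translating and rescaling one density. This paper allows any family of positive continuous subjective densities that concentrate on interior benchmark distributions, with finitely many states and signal values. The sample grows and the doubt vanishes at any relative speed. Agreement is called *robust* if it holds in this joint limit, uniformly over sample frequencies near the benchmarks.

Consider the profiles of benchmarks at which, under certainty, each individual is sure that both will learn the state. A family yields robust agreement at all of these profiles if and only if (1) its likelihood ratios rank benchmarks decisively, in the order given by relative entropy, and (2) all fixed regions away from the benchmark have asymptotically equivalent log-probabilities. If (1) holds and (2) fails, asymptotic agreement survives, but some profile exhibits complete disagreement along a sequence of intermediate dates. For densities that are a decreasing function of rescaled relative entropy, the conditions say that the tail varies rapidly and its logarithm varies slowly. Log-normal tails qualify, while normal, exponential and Pareto tails do not. No translation family qualifies.

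**Keywords:** asymptotic disagreement, Bayesian learning, large deviations, regular variation.

**JEL Classification:** C11, C72, D83.

## 1 Introduction

Economists often defend common priors on the ground that people who see the same evidence end up with the same beliefs, as in Blackwell and Dubins (1962). For this defense to be useful, it should survive a little doubt about how the evidence is generated. It should also apply to large finite samples, since these are the only samples anyone sees.

Acemoglu, Chernozhukov and Yildiz (2006), henceforth ACY, examine the first requirement. For each state, an individual has a benchmark $q$ for the distribution $p$ of the signals. His doubt is described by a density proportional to $f(m(p-q))$, so that he becomes certain as $m\to\infty$. ACY first send the number of signals $n$ to infinity, and then $m$. In a symmetric binary model with unequal benchmarks, their Theorem 5 and Corollary 1 give agreement when $f$ has rapidly varying tails and disagreement when it has regularly varying tails. Their Theorem 8 gives a likelihood-ratio criterion for more states and signals. The published version (Acemoglu, Chernozhukov and Yildiz, 2016) establishes a general fragility result and characterizes asymptotic disagreement under a uniform convergence assumption. It too concerns beliefs at $n=\infty$.

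This paper removes both the functional form and the order of limits. States and signal values are finite in number, and benchmarks have full support. Each benchmark $q$ is assigned an arbitrary sequence of positive continuous densities $f_{q,m}$ concentrating at $q$. Call a profile of benchmarks *compatible* if, under certainty, each individual is sure that both will learn the state. I ask which families preserve agreement at every compatible profile, and prove the following.

1. Agreement holds as $n,m\to\infty$ jointly, uniformly over frequencies near the benchmarks and at every compatible profile, if and only if the family is *order-preserving* and *flat*. The first condition is the counterpart of ACY's criterion. The second is new: all fixed regions away from the benchmark must be equally unlikely on a logarithmic scale. Under a uniform convergence hypothesis like ACY's, the same conditions characterize agreement at all late dates in ex ante probability.

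2. An order-preserving family that is not flat passes ACY's test at every compatible profile. Yet at some compatible profile, along a sequence of dates, the individuals become sure of different states.

3. For densities proportional to $f(m\sqrt{D(p\|q)})$, with $f$ nonincreasing and $D$ relative entropy, the two conditions hold exactly when $f$ varies rapidly and $-\log f$ varies slowly. Tails can therefore be too thin as well as too thick. Every family of ACY's form fails at some compatible profile, even at $n=\infty$.

4. In ACY's symmetric binary model, their condition for asymptotic agreement gives agreement at all late dates. With unequal benchmarks and regularly varying tails of index $-\alpha<-1$, agreement instead ends at a date of order $\log m$, whose constant I compute.

Intuitively, an individual facing an unexpected frequency first blames chance, and eventually accepts that frequency as the true distribution. With a flat family he jumps from the first view to the second. Otherwise he may pass through compromises between them, and the best compromise may favor the wrong state. The main step is to prove that no choice of densities makes all these compromises favor the right state.

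Several earlier ideas are used. The role of relative entropy under certainty goes back to Berk (1966). That heavy tails lead to rejection of one source of information, rather than to compromise, is the theme of Dawid (1973) and of the work surveyed by O'Hagan and Pericchi (2012). Lemma 3 is in that spirit. Andrews, Barnhard and Carlson (2026) find a related dependence on tails when priors on misspecification shrink in a population minimum distance problem. Diaconis and Freedman (1990) and Fudenberg, Lanzani and Strack (2023) bound posteriors uniformly over sample paths for a given prior. Frick, Iijima and Ishii (2023) study the robustness of long-run beliefs to misspecification. The principal addition here is the necessity of flatness, for which I know no precedent.

Section 2 proves the characterization for two states, and Section 3 extends it. Section 4 applies it to particular families, and Section 5 concludes.

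## 2 The Two-State Model

### 2.1 Environment

Individuals $i=1,2$ observe the same signals, which take $L\ge2$ values. The state is $\theta\in\{A,B\}$, and individual $i$ gives $A$ prior probability $\pi^i\in(0,1)$.

Let $\Delta$ be the set of probability vectors in $\mathbb R^L$ with positive coordinates. Topological terms are relative to $\Delta$, and a *ball* is a compact Euclidean ball of positive radius in $\Delta$. Relative entropy $D(x\|p)=\sum_l x_l\log(x_l/p_l)$ satisfies the standard bounds

$$\tfrac12|x-p|^2\le D(x\|p)\le\sum_l (x_l-p_l)^2/p_l. \tag{1}$$

For $x\in\Delta$, it is strictly convex in $p$ and tends to infinity as $p$ approaches the boundary, locally uniformly in $x$. The difference $D(x\|q')-D(x\|q)$ is linear in $x$.

A *family* specifies a probability measure $F_{q,m}$ on $\Delta$ for each $q\in\Delta$ and $m\in\mathbb N$. The following assumption is maintained throughout.

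**Assumption 1** *Each $F_{q,m}$ has a positive continuous density $f_{q,m}$ on $\Delta$, and $F_{q,m}(W)\to1$ as $m\to\infty$ for every neighborhood $W$ of $q$.*

A *profile* lists benchmarks $\hat p^i_\theta\in\Delta$, with $\hat p^i_A\ne\hat p^i_B$. Under individual $i$'s measure $\Pr^{i,m}$, the state is drawn from his prior, then $p$ is drawn from $F_{\hat p^i_\theta,m}$, and the signals are i.i.d. with law $p$.

Let $x_n$ be the vector of frequencies among the first $n$ signals. Suppressing $n$ and $m$, write

$$M_q(x;E)=\int_E e^{-nD(x\|p)}\,dF_{q,m}(p),\qquad M_q(x)=M_q(x;\Delta).$$

The posterior probability of $A$ when $x_n=x$ is

$$\phi^i_{n,m}(x)=\left[1+\frac{1-\pi^i}{\pi^i}\,\frac{M_{\hat p^i_B}(x)}{M_{\hat p^i_A}(x)}\right]^{-1}. \tag{2}$$

When the argument is omitted, it is $x_n$. A limit "as $n,m\to\infty$" means that $\min\{n,m\}\to\infty$. By Assumption 1 and Hoeffding's inequality, every neighborhood $X$ of $\hat p^i_\theta$ satisfies

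$$\Pr{}^{i,m}(x_n\in X\text{ for all }n\ge N\mid\theta)\to1\quad\text{as }N,m\to\infty. \tag{3}$$

Call a triple $(\rho,q,q')\in\Delta^3$ *ordered* if $D(\rho\|q)<D(\rho\|q')$. A profile is *compatible* if $(\hat p^i_\theta,\hat p^j_\theta,\hat p^j_{\theta'})$ is ordered for all $i,j$ and all $\theta\ne\theta'$. Under certainty, $i$ regards $j$'s log-odds in state $\theta$ as a random walk whose drift is the difference of these two entropies. Compatibility is thus exactly the condition under which each is sure that both will learn the state.

Three notions of agreement at a profile will be used. Each is required for all priors, and the first two for all $\epsilon>0$ and $i=1,2$.

1. **Asymptotic agreement:** $\Pr^{i,m}(\lim_{n}|\phi^1_{n,m}-\phi^2_{n,m}|>\epsilon)\to0$ as $m\to\infty$.

2. **Uniform agreement:** $\Pr^{i,m}(\sup_{n\ge N}|\phi^1_{n,m}-\phi^2_{n,m}|>\epsilon)\to0$ as $N,m\to\infty$.

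3. **Robust agreement:** for some open set $X$ containing all the benchmarks, $|\phi^1_{n,m}(x)-\phi^2_{n,m}(x)|\to0$ as $n,m\to\infty$, uniformly over the frequencies $x\in X$ that are possible at date $n$.

The first is ACY's notion. The second implies the first, and by (3) the third implies the second. Under certainty, all three hold at every compatible profile.

### 2.2 Learning and Asymptotic Agreement

Part 1 of the next lemma is ACY's formula for limiting beliefs. Part 2 says that each individual expects his own beliefs to be accurate at all late dates.

**Lemma 1**

1. *If $m$ is fixed and $x_n\to p\in\Delta$, then $M_{q'}(x_n)/M_q(x_n)\to f_{q',m}(p)/f_{q,m}(p)$.*
2. *For every $\epsilon>0$, $\Pr^{i,m}(\inf_{n\ge N}\phi^i_{n,m}>1-\epsilon\mid A)\to1$ as $N,m\to\infty$. The symmetric statement holds for $B$.*

**Proof.** Let $U$ be a neighborhood of $p$. By (1), there is $c>0$ such that $M_q(x_n;U^c)\le e^{-2cn}$ and $M_q(x_n;U)\ge e^{-cn}$ for large $n$, and likewise for $q'$. The ratio of the integrals over $U$ lies between the infimum and supremum of $f_{q',m}/f_{q,m}$ on $U$. Shrinking $U$ proves Part 1.

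Under $\Pr^{i,m}(\cdot\mid A)$, the likelihood ratio $\Lambda_n=M_{\hat p^i_B}(x_n)/M_{\hat p^i_A}(x_n)$ is a martingale, so $\sqrt{\Lambda_n}$ is a nonnegative supermartingale. The probability that $\sup_{n\ge N}\Lambda_n>\delta$ is therefore at most $\delta^{-1/2}\,\mathbb E\sqrt{\Lambda_N}$. For fixed $N$, as $m\to\infty$,

$$\mathbb E\sqrt{\Lambda_N}\to\Big(\sum_l\sqrt{\hat p^i_{A,l}\,\hat p^i_{B,l}}\Big)^N.$$

The sum is less than one and the event shrinks as $N$ grows, which proves Part 2. ∎

**Lemma 2** *Every ordered triple $(\rho,q,q')$ equals $(\hat p^1_A,\hat p^2_A,\hat p^2_B)$ for some compatible profile.*

**Proof.** Consider points $r$ on the ray from $q$ through $q'$, beyond $q'$. The linear function $D(r\|q)-D(r\|q')$ is negative at $q$ and positive at $q'$. So $(r,q',q)$ is ordered for all these points, and none of them is $\rho$.

Along the ray, $D(q'\|r)$ increases strictly from $0$ to $\infty$. Let $r^*$ be the point where it equals $D(q'\|\rho)>0$. The linear function $x\mapsto D(x\|\rho)-D(x\|r^*)$ is positive at $r^*$ and zero at $q'$, hence negative at $q$. Move from $r^*$ slightly toward $q'$, to a point $r$. Then $(q,\rho,r)$ and $(q',r,\rho)$ are both ordered. Set $\hat p^1_B=r$. ∎

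By the two lemmas, if asymptotic agreement holds at every compatible profile, then every ordered triple satisfies

$$f_{q',m}(p)/f_{q,m}(p)\to0\quad\text{in probability when }p\sim F_{\rho,m}. \tag{4}$$

The first of the two conditions is the locally uniform version of (4).

**Definition 1** *A family is* order-preserving *if, for every ordered triple $(\rho,q,q')$, the ratio $f_{q',m}/f_{q,m}$ tends to zero uniformly on some neighborhood of $\rho$.*

By Lemma 1 and Assumption 1, an order-preserving family gives asymptotic agreement at every compatible profile.

### 2.3 Disagreement at Intermediate Dates

Agreement under certainty and agreement at $n=\infty$ do not control what happens in between.

**Example 1** Let $L=2$ and identify a distribution with its first coordinate. Take $f_{q,m}(p)\propto e^{-mD(p\|q)}$, an entropic prior of the kind used by Skilling (1989). Its normalizing integrals are of order $m^{-1/2}$, so the family is order-preserving. Set

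$$\hat p^1_A=0.85,\qquad \hat p^2_A=0.5,\qquad \hat p^1_B=\hat p^2_B=0.99.$$

Here $D(0.85\|0.5)<0.271<0.276<D(0.85\|0.99)$, and the remaining inequalities for compatibility are immediate.

At date $n=m$, Laplace's method gives

$$-m^{-1}\log M_q(x)\to\min_p\,[D(x\|p)+D(p\|q)],$$

locally uniformly in $x$. Let $x=0.85$. For $q=0.5$, Pinsker's inequality $D(x\|p)\ge2(x-p)^2$ shows that the minimum is at least $0.35^2=0.1225$. For $q=0.99$, the choice $p=0.94$ gives less than $0.111$. Thus, in state $A$, individual 1 expects individual 2 to become nearly sure of $A$, then nearly sure of $B$, and finally nearly sure of $A$ again.

**Definition 2** *A family has a* reversal *if there are an ordered triple $(\rho,q,q')$, a neighborhood $X$ of $\rho$, and sequences $n_k,m_k\to\infty$ along which $\inf_{x\in X}M_{q'}(x)/M_q(x)\to\infty$.*

**Definition 3** *A family is* flat*, with scale $a_m\to\infty$, if for every $q$ and every ball $E$ not containing $q$,*

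$$-a_m^{-1}\log F_{q,m}(E)\to1. \tag{5}$$

The scale depends on neither $q$ nor $E$. The next theorem shows that Example 1 is typical of families without this property.

**Theorem 1** *Suppose Assumption 1 holds. An order-preserving family that is not flat has a reversal.*

The proof is in the Appendix. It shows that, without reversals, any compromise between a benchmark and an observed frequency must lie on the segment joining them. The prior cost of the compromise must also be unchanged when both it and the benchmark are reflected through that frequency, in the sense of relative entropy. Two successive reflections sweep out an open set of benchmark–compromise pairs on the line. The cost is then locally constant, so the compromise cannot be optimal.

### 2.4 Uniform Agreement with Approximate Certainty

For a flat family, only distributions near the benchmark or near the observed frequency matter.

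**Lemma 3** *Suppose the family is flat. Let $U$ and $W$ be open neighborhoods of $\rho$ and $q$. Then $M_q(x;U\cup W)/M_q(x)\to1$ as $n,m\to\infty$, uniformly for $x$ in some neighborhood of $\rho$.*

**Proof.** By (1), choose $c>0$ and a ball $X$ centered at $\rho$ such that, for $x\in X$, we have $D(x\|p)\ge2c$ when $p\notin U$ and $D(x\|p)\le c$ when $p\in X$. Integrate first over a ball around $q$, and then over a ball in $X\setminus\{q\}$. For some $C>0$ and all large $m$, this gives

$$M_q(x)\ge\tfrac12e^{-Cn},\qquad M_q(x)\ge e^{-cn-(1+o(1))a_m}. \tag{6}$$

Choose a compact set $\Gamma$ outside which $D(x\|p)\ge C+1$ for all $x\in X$. The first bound makes $M_q(x;\Gamma^c)$ negligible.

The compact set $E=\Gamma\setminus(U\cup W)$ is covered by finitely many balls that miss $q$. Hence

$$M_q(x;E)\le e^{-2cn-(1-o(1))a_m}.$$

If $n\le a_m/(2C)$, the first bound in (6) gives $M_q(x;E)/M_q(x)\le2e^{-(1/2-o(1))a_m}$. Otherwise the second gives $M_q(x;E)/M_q(x)\le e^{-(c-o(1))n}$. ∎

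The main result follows.

**Theorem 2** *Suppose Assumption 1 holds.*

1. *Robust agreement holds at every compatible profile if and only if the family is order-preserving and flat.*

2. *If the family is order-preserving and flat, uniform agreement holds at every compatible profile. The converse is true provided that, for every ordered triple $(\rho,q,q')$, the ratio $f_{q',m}/f_{q,m}$ converges uniformly near $\rho$ as a function with values in the compact space $[0,\infty]$.*

3. *Suppose the family is order-preserving but not flat. Then asymptotic agreement holds at every compatible profile. Nevertheless, there are a compatible profile and sequences $n_k,m_k\to\infty$ such that, for all priors and all $\epsilon>0$,*

$$\Pr{}^{1,m_k}\big(\phi^1_{n_k,m_k}-\phi^2_{n_k,m_k}>1-\epsilon\mid A\big)\to1.$$

**Proof.** The proof of Part 3 does not use Parts 1 and 2, so Part 3 may be used in proving them.

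**(Part 1)** Suppose the family is order-preserving and flat. Let $(\rho,q,q')$ be ordered, and put $d=D(\rho\|q)$ and $d'=D(\rho\|q')$. Fix $0<\eta<(d'-d)/2$. For a small open neighborhood $W'$ of $q'$, for $x$ near $\rho$ and for large $m$,

$$M_q(x)\ge\tfrac12e^{-n(d+\eta)},\qquad M_{q'}(x;W')\le e^{-n(d'-\eta)}. \tag{7}$$

For a small open neighborhood $U$ of $\rho$, order preservation gives $M_{q'}(x;U)=o(M_q(x))$. Applying Lemma 3 to $q'$, we obtain

$$M_{q'}(x)/M_q(x)\to0\quad\text{as }n,m\to\infty,\text{ uniformly for }x\text{ near }\rho. \tag{8}$$

At a compatible profile, (2) and (8) show that both posteriors concentrate on $\theta$, uniformly near each $\hat p^i_\theta$. Agreement is therefore robust.

Conversely, suppose agreement is robust at every compatible profile. Given an ordered triple, take the profile from Lemma 2. Write $r=\hat p^1_B$ and $R_m=f_{q',m}/f_{q,m}$. Use the priors $\pi^1=1/2$ and $\pi^2\in\{1/2,1/3\}$, and let $n\to\infty$ using Lemma 1. On some ball $X$ centered at $\rho$ and not containing $r$, both $1/(1+R_m)$ and $1/(1+2R_m)$ are then uniformly within $o(1)$ of $f_{\rho,m}/(f_{\rho,m}+f_{r,m})$. Their difference tends to zero, so

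$$\sup_X\min\{R_m,1/R_m\}\to0.$$

Since $R_m$ is continuous and $X$ is connected, for each large $m$ the ratio is either uniformly small or uniformly large on $X$. But $F_{\rho,m}(X)\to1$ and $F_{r,m}(X)\to0$, so $f_{\rho,m}\ge f_{r,m}$ at some point of $X$. At that point $R_m\le1+o(1)$. Hence $\sup_XR_m\to0$, and the family is order-preserving. By Part 3 it is flat.

**(Part 2)** The first assertion follows from Part 1 and (3). For the converse, uniform agreement gives (4). The uniform limit of $f_{q',m}/f_{q,m}$ near $\rho$ is continuous, so (4) forces it to vanish at $\rho$. The same holds at all nearby points, since being ordered is an open condition. The family is thus order-preserving, and by Part 3 it is flat.

**(Part 3)** Asymptotic agreement was noted after Definition 1. Theorem 1 supplies a reversal, and Lemma 2 embeds its triple in a compatible profile. Under $\Pr^{1,m_k}(\cdot\mid A)$, (3) puts $x_{n_k}$ in the set $X$ of Definition 2 with probability tending to one. Hence $\phi^2_{n_k,m_k}\to0$ in probability. By Lemma 1, $\phi^1_{n_k,m_k}\to1$ in probability. ∎

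The two conditions pull in opposite directions. Around a frequency that neither benchmark predicts, the closer benchmark must assign infinitely more probability in the limit than the farther one. Yet the logarithms of the two probabilities must have ratio tending to one. Section 4.1 shows that these demands can be met together.

## 3 Generalizations

Now let there be $K\ge2$ states, with priors of full support. Let individual $i$ have his own family $\{F^i_{q,m}\}$ and $K$ distinct benchmarks. Compatibility is defined as before, and posterior vectors are compared in the maximum norm. No relation between $K$ and $L$ is needed.

**Theorem 3** *Fix $K,L\ge2$, and suppose both families satisfy Assumption 1. Parts 1 and 2 of Theorem 2 hold, with each condition on the family imposed on both families. Their scales may differ. If both families are order-preserving and individual 2's is not flat, the conclusions of Part 3 hold for the posterior probabilities of some state $A$.*

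The proof is in the Appendix. In particular, the individuals need not have the same kind of doubt, or lose it at the same speed.

## 4 Applications

This section returns to two states and a common family. A positive function $f$ is *rapidly varying* if $f(\lambda z)/f(z)\to0$ as $z\to\infty$ for every $\lambda>1$. It is *regularly varying with index $-\alpha$* if this limit is $\lambda^{-\alpha}$, and *slowly varying* if the limit is one.

### 4.1 Tails That Are Too Thick and Too Thin

Let $f:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $\int_0^\infty f(z)z^{L-2}dz<\infty$. Put $\delta(p,q)=\sqrt{D(p\|q)}$ and consider

$$f_{q,m}(p)\propto f\big(m\,\delta(p,q)\big). \tag{9}$$

By (1), the normalizing integral is of exact order $m^{-(L-1)}$ for each $q$, and its part outside any neighborhood of $q$ is $o(m^{-(L-1)})$. So Assumption 1 holds.

**Corollary 1** *For the family (9):*

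1. *Asymptotic agreement holds at every compatible profile if and only if $f$ is rapidly varying.*
2. *Uniform agreement holds at every compatible profile if and only if $f$ is rapidly varying and $-\log f$ is slowly varying. The same is true of robust agreement.*

**Proof.** Suppose $f$ is rapidly varying and $(\rho,q,q')$ is ordered. Choose $\delta(\rho,q)<z_1<z_2<\delta(\rho,q')$. Near $\rho$, the ratio $f_{q',m}/f_{q,m}$ is at most a constant times $f(mz_2)/f(mz_1)$, which tends to zero. The family is order-preserving, so asymptotic agreement holds.

Conversely, assume (4) and fix $\lambda>1$. Taking $q'$ close to $q$, choose an ordered triple and numbers with

$$0<z_1<\delta(\rho,q)<\delta(\rho,q')<z_2<\lambda z_1.$$

Near $\rho$, the density ratio is at least a positive constant times $f(mz_2)/f(mz_1)$, so the latter tends to zero. For large real $z$ and $m=\lceil z/z_1\rceil$, monotonicity gives $f(\lambda z)/f(z)\le f(mz_2)/f(mz_1)$. This proves Part 1.

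For Part 2, by Theorem 2 it remains to show that a rapidly varying $f$ gives a flat family exactly when $h=-\log f$ is slowly varying. Since $h(2z)-h(z)\to\infty$, we have $h(z)/\log z\to\infty$, and the normalization is negligible on the logarithmic scale. If $0<z_1\le\delta(\cdot,q)\le z_2$ on a ball $E$, it follows that

$$(1-o(1))\,h(mz_1)\le-\log F_{q,m}(E)\le(1+o(1))\,h(mz_2).$$

Slow variation of $h$ therefore gives (5) with $a_m=h(m)$ for large $m$.

If the family is flat, take a small $z_0>0$ and two balls missing $q$, with $\delta(\cdot,q)\le z_0$ on one and $\delta(\cdot,q)\ge3z_0$ on the other. The display gives $h(3mz_0)/h(mz_0)\to1$. Taking $m=\lfloor z/z_0\rfloor$ yields $h(2z)/h(z)\to1$. For a monotone function this is slow variation. ∎

The tails $f(z)=\exp\{-(\log(1+z))^\beta\}$ with $\beta>1$ satisfy both conditions. They include tails of log-normal type, at $\beta=2$. (ACY list the log-normal density as regularly varying, but it is rapidly varying under their Definition 2.) Pareto tails fail the first condition. Normal and exponential tails fail the second, and so produce the complete disagreement in Part 3 of Theorem 2.

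### 4.2 Translation Families

Let $f$ be a positive continuous probability density on $\{z\in\mathbb R^L:\sum_lz_l=0\}$. ACY's construction is

$$f_{q,m}(p)\propto f\big(m(p-q)\big). \tag{10}$$

**Proposition 1** *For every such $f$ and every $L\ge2$, asymptotic agreement fails at some compatible profile.*

**Proof.** Choose $\rho$ with $\rho_1>\rho_2$, and let $v=(s,-s,0,\dots,0)$. As $s\uparrow\rho_2$, the entropy $D(\rho\|\rho+v)$ diverges while $D(\rho\|\rho-v)$ stays bounded. Fix $s$ so that $(\rho,\rho-v,\rho+v)$ is ordered. Exchanging the first two coordinates gives another ordered triple, $(\tilde\rho,\tilde\rho+v,\tilde\rho-v)$.

The normalizing integrals in (10) are all asymptotic to $m^{-(L-1)}$. When $p\sim F_{\rho,m}$, the law of $m(p-\rho)$ converges in total variation to that of a vector $Z$ with density $f$, and likewise for $\tilde\rho$. Condition (4) for the first triple thus says that $f(Z-mv)/f(Z+mv)\to0$ in probability. For the second triple it says that the reciprocal tends to zero in probability. These cannot both hold. ∎

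### 4.3 The Symmetric Binary Model

Flatness is necessary for agreement at all compatible profiles, but special profiles can do without it. The profiles in ACY's Theorem 5 are of this kind.

Let $L=2$ and identify distributions with their first coordinates. Use (10), with $f$ a positive continuous density on $\mathbb R$ that is symmetric and is nonincreasing for large arguments. A profile is *symmetric* if $\hat p^i_A=\hat p^i$ and $\hat p^i_B=1-\hat p^i$, where $\hat p^i\in(1/2,1)$.

**Proposition 2** *In this model:*

1. *Suppose $f(mz)/f(mz')$ converges uniformly near $(z,z')=(\hat p^1+\hat p^2-1,\,|\hat p^1-\hat p^2|)$, with limit zero at that point. Then uniform agreement holds at the corresponding symmetric profile.*
2. *Without any convergence hypothesis, the following are equivalent: asymptotic agreement at all symmetric profiles; uniform agreement at all symmetric profiles; rapid variation of $f$.*

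Part 1 has the convergence hypothesis of ACY's Theorem 5, Part 2, and extends its conclusion from $n=\infty$ to all late dates simultaneously. The proof is in the Appendix.

### 4.4 The Date of Disagreement

For a flat family, one can also determine when asymptotic disagreement sets in.

**Proposition 3** *Let the family be flat with scale $a_m$. Consider a compatible profile with $(\hat p^1_A,\hat p^2_A,\hat p^2_B)=(\rho,q,q')$ and $\rho\ne q$. Suppose $f_{q',m}/f_{q,m}$ converges uniformly near $\rho$, with limit $R\in(0,\infty)$ at $\rho$. Put $T_m=a_m/D(\rho\|q)$. For all $\gamma,\epsilon\in(0,1)$, the following hold with $\Pr^{1,m}(\cdot\mid A)$-probability tending to one as $N,m\to\infty$:*

$$\phi^2_{n,m}>1-\epsilon\quad\text{for all }N\le n\le(1-\gamma)T_m,$$

$$\Big|\phi^2_{n,m}-\frac{\pi^2}{\pi^2+(1-\pi^2)R}\Big|<\epsilon\quad\text{for all }n\ge(1+\gamma)T_m.$$

**Proof.** Use the notation of (7), with $\eta$ small. For small open neighborhoods $U$ of $\rho$ and $W$ of $q$, and for $x$ near $\rho$, we also have

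$$M_q(x;W)\le e^{-n(d-\eta)},\qquad M_{q'}(x;U)\le e^{-(1-o(1))a_m},\qquad M_q(x;U)\ge e^{-n\eta-(1+o(1))a_m}.$$

If $n\le(1-\gamma)T_m$, these bounds and (7) show that $M_{q'}(x;U)$ and $M_{q'}(x;W')$ are $o(M_q(x))$. By Lemma 3, $M_{q'}(x)/M_q(x)\to0$.

If $n\ge(1+\gamma)T_m$, they show that $M_q(x;W)$ and $M_{q'}(x;W')$ are $o(M_q(x;U))$. By Lemma 3,

$$M_{q'}(x)/M_q(x)=M_{q'}(x;U)/M_q(x;U)+o(1).$$

The right side is arbitrarily close to $R$ when $U$ is small and $m$ is large. Now apply (2) and (3). ∎

In the model of Section 4.3, let $f$ be regularly varying with index $-\alpha<-1$. Then $f(mz)/f(m)\to z^{-\alpha}$ locally uniformly on $(0,\infty)$, and $\log f(m)\sim-\alpha\log m$ (Bingham, Goldie and Teugels, 1987, Theorem 1.2.1 and Proposition 1.3.6). Hence $f_{q,m}(p)\sim mf(m)|p-q|^{-\alpha}$ locally uniformly away from $q$, and the family is flat with $a_m=(\alpha-1)\log m$. When $\hat p^1\ne\hat p^2$, individual 1 therefore expects the disagreement found by ACY to begin at

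$$n\sim\frac{(\alpha-1)\log m}{D(\hat p^1\|\hat p^2)}.$$

## 5 Concluding Remarks

Limiting beliefs give an incomplete account of whether agreement survives small doubt. With finitely many signal values, robust agreement at every compatible profile requires a second condition, flatness, in addition to the likelihood-ratio condition that governs the limit. The two together are sufficient. For the families (9), thick tails cause disagreement in the long run, thin tails cause it at intermediate dates, and a band of tails containing the log-normal avoids both.

Two questions are not settled here. One is a criterion for a single given profile and an arbitrary family. The other is the case of infinitely many signal values, since the proof of Theorem 1 uses the behavior of relative entropy at the boundary of a finite simplex.

## 6 Appendix: Omitted Proofs

### Proof of Theorem 1

Assume the family is order-preserving and has no reversal. Fix $q_0$ and a ball $E_0$ not containing it, and set $a_m=-\log F_{q_0,m}(E_0)$. By Assumption 1, $0<a_m<\infty$ and $a_m\to\infty$. We prove (5) for this scale.

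A sequence in $[0,\infty]$ converges to one if it does so along every free ultrafilter on $\mathbb N$. Fix such an ultrafilter $\mathcal U$. Its role is to provide limits for all $q$ at once. "For most $m$" means for all $m$ in some member of $\mathcal U$, and hence for infinitely many $m$. Define

$$J_q(E)=\lim_{\mathcal U}\big[-a_m^{-1}\log F_{q,m}(E)\big],\qquad I_q(p)=\sup\{J_q(U):U\text{ open},\ p\in U\}.$$

The function $I_q:\Delta\to[0,\infty]$ is lower semicontinuous, and $I_q(q)=0$. The value of $J_q$ on a finite union is the minimum of its values on the parts. By compactness, a ball $E$ with center $p$ therefore satisfies

$$\inf_E I_q\le J_q(E)\le I_q(p). \tag{11}$$

For $t>0$ and $\rho\in\Delta$, let

$$G(p)=tD(\rho\|p)+I_q(p),\qquad V_q(t,\rho)=\min_{p\in\Delta}G(p)\le tD(\rho\|q).$$

The minimum is attained because $G$ has compact sublevel sets. Call its minimizers *solutions for $(q,t,\rho)$*.

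The first lemma is the usual Laplace principle of large deviations (see Dembo and Zeitouni, 1998, Sections 4.1 and 4.3), in the form needed here.

**Lemma A.** *Let $n=\lceil ta_m\rceil$, let $E$ be closed, and take real numbers $b<\inf_EG$ and $b'>V_q(t,\rho)$. There is a neighborhood $X$ of $\rho$ such that, for most $m$ and all $x\in X$,*

$$M_q(x;E)\le e^{-ba_m},\qquad M_q(x)\ge e^{-b'a_m}.$$

**Proof.** Small open neighborhoods $X$ of $\rho$ and $U$ of a solution satisfy $t\sup_{X\times U}D+J_q(U)<b'$. Integrating over $U$ gives the lower bound.

For the upper bound, fix $b''\in(b,\inf_EG)$. For small $X$, the inequality

$$t\inf_{X\times U}D+J_q(U)>b''$$

holds when $U$ is the complement of a large compact set $\Gamma$. It also holds for some open neighborhood $U$ of each point of $E\cap\Gamma$, with $X$ depending on the point. Take a finite subcover, intersect the corresponding sets $X$, and add the integrals. ∎

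**Lemma B.**

1. *If $D(\rho\|q)=D(\rho\|q')$, then $V_q(t,\rho)=V_{q'}(t,\rho)$ for all $t>0$.*
2. *If $p\ne\rho$ is a solution for $(q,t,\rho)$ and $\rho'$ lies strictly between $p$ and $\rho$, then $p$ is the unique solution for $(q,t',\rho')$ for some $t'>0$.*
3. *Every solution for $(q,t,\rho)$ lies on the segment $[q,\rho]$.*

**Proof.** (Part 1) Suppose $V_{q'}(t,\rho)<V_q(t,\rho)$, so that $q\ne q'$. Lemma A gives $\eta>0$ and a neighborhood $X$ of $\rho$ on which $M_{q'}/M_q\ge e^{\eta a_m}$ for most $m$. Moving $\rho$ slightly toward $q$ makes the triple $(\rho,q,q')$ ordered, and $X$ is still a neighborhood of the new point. This is a reversal. The opposite inequality is excluded by symmetry.

(Part 2) Write $\rho'=(t\rho+sp)/(t+s)$ with $s>0$. Then

$$(t+s)D(\rho'\|\cdot)=tD(\rho\|\cdot)+sD(p\|\cdot)+\text{constant}.$$

The added term is uniquely minimized at $p$. Take $t'=t+s$.

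(Part 3) Suppose a solution $p$ lies off $[q,\rho]$. By Part 2, after moving $\rho$ slightly, we may assume that $p$ is the unique solution and is still off the segment. By strict separation, and because coordinates sum to one, some $w\in\mathbb R^L$ satisfies

$$w\cdot q<0,\qquad w\cdot\rho<0,\qquad w\cdot p>0.$$

The function $\lambda\mapsto\sum_lq_le^{\lambda w_l}$ equals one at zero, has negative derivative there, and tends to infinity. It therefore equals one at some $\lambda>0$. Put $q'_l=q_le^{\lambda w_l}$. Then $D(x\|q)-D(x\|q')=\lambda\,w\cdot x$, so both $(\rho,q,q')$ and $(p,q',q)$ are ordered.

Order preservation gives an open set $U\ni p$ and numbers $\epsilon_m\to0$ with $f_{q,m}\le\epsilon_mf_{q',m}$ on $U$. Uniqueness of the solution gives $\inf_{U^c}G>V_q(t,\rho)$. By Lemma A, for most $m$ and all $x$ near $\rho$,

$$M_q(x)\le2M_q(x;U)\le2\epsilon_mM_{q'}(x).$$

This is again a reversal. ∎

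For $y\ne\rho$, define the *reflection* $\sigma_\rho y$ as the point on the line through $y$ and $\rho$, on the other side of $\rho$, with $D(\rho\|\sigma_\rho y)=D(\rho\|y)$. It exists and is unique, since $D(\rho\|\cdot)$ increases strictly to infinity along each ray from $\rho$.

**Lemma C.** *Suppose $p$ is the unique solution for $(q,t,\rho)$ and lies strictly between $q$ and $\rho$. Then $\sigma_\rho p$ is a solution for $(\sigma_\rho q,t,\rho)$, and $I_{\sigma_\rho q}(\sigma_\rho p)=I_q(p)$.*

**Proof.** Put $q'=\sigma_\rho q$. By Lemma B, $V_q(\tau,\rho)=V_{q'}(\tau,\rho)$ for all $\tau$. Call this value $V(\tau)$. Let $p'$ be a solution for $(q',t,\rho)$ and $p_\tau$ a solution for $(q,\tau,\rho)$. Optimality gives

$$(\tau-t)D(\rho\|p_\tau)\le V(\tau)-V(t)\le(\tau-t)D(\rho\|p').$$

The points $p_\tau$ lie in the compact segment $[q,\rho]$. By lower semicontinuity, each of their limit points as $\tau\to t$ is a solution for $(q,t,\rho)$. So $p_\tau\to p$.

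Divide by $\tau-t$ and let $\tau\to t$ from each side. This yields $D(\rho\|p')=D(\rho\|p)$. Since $p'\in[q',\rho]$, we have $p'=\sigma_\rho p$. Equality of the two values then gives $I_{q'}(p')=I_q(p)$. ∎

**Lemma D.** *Every solution for $(q,t,\rho)$ is $q$ or $\rho$.*

**Proof.** Otherwise, by Lemma B, a solution $p$ lies strictly between $q$ and $\rho$. Parametrize the part of their line inside $\Delta$ as $P(y)=P(0)+yv$, $0<y<1$. Identify points with their parameters, and orient the line so that $q<p<\rho$.

*Step 1: Reflections on the line.* Set

$$u(y)=\sum_lv_l\log P_l(y),\qquad \psi(y)=D(P(0)\|P(y)).$$

Then $D(\alpha\|y)=\psi(y)-\alpha u(y)$ plus a function of $\alpha$ alone. We have $du/dy=\sum_lv_l^2/P_l(y)>0$. Since $\sum_lv_l=0$, we also have $d\psi=y\,du$. The reflection $z=\sigma_\alpha y$ solves

$$\psi(y)-\psi(z)=\alpha\,(u(y)-u(z)). \tag{12}$$

By the implicit function theorem, it is real analytic in $(\alpha,y)$ for $y\ne\alpha$, and

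$$(z-\alpha)\,du(z)=(y-\alpha)\,du(y)+(u(z)-u(y))\,d\alpha. \tag{13}$$

Define

$$g_\alpha(y)=\frac{u(y)-u(\sigma_\alpha y)}{y-\alpha}>0.$$

*Step 2: If $y_1\ne y_2$, the function $\alpha\mapsto g_\alpha(y_1)/g_\alpha(y_2)$ is not constant on any subinterval of $(0,\min\{y_1,y_2\})$.* The point $P(0)$ is on the boundary of the simplex. So, as $z\downarrow0$,

$$\psi(z)=O(z),\qquad u(z)=\kappa\log z+O(1),\qquad\text{where }\kappa=\sum_{l:P_l(0)=0}v_l>0.$$

Fix $y$ and let $\alpha\downarrow0$. Then $z=\sigma_\alpha y<\alpha$ tends to zero, while $\psi(y)>0$. By (12), $u(z)\le-c/\alpha$ for some $c>0$ and all small $\alpha$. Thus $z$ is exponentially small in $1/\alpha$, and $\psi(z)=o(\alpha)$. Using (12) again,

$$g_\alpha(y)=\frac{\psi(y)+o(\alpha)}{\alpha(y-\alpha)}.$$

It follows that

$$\frac{g_\alpha(y_1)}{g_\alpha(y_2)}=\frac{\psi(y_1)\,y_2}{\psi(y_2)\,y_1}\Big[1+\alpha\Big(\frac1{y_1}-\frac1{y_2}\Big)+o(\alpha)\Big].$$

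This is not constant near zero. By analyticity, it is not constant on any subinterval.

*Step 3: Two reflections.* Consider the open set

$$\Omega=\{(\alpha,\beta):p<\alpha<\rho,\ \alpha<\beta<\sigma_\alpha p\}.$$

For $(\alpha,\beta)\in\Omega$, put $\tilde q=\sigma_\beta\sigma_\alpha q$ and $\tilde p=\sigma_\beta\sigma_\alpha p$. Use Part 2 of Lemma B to move the frequency from $\rho$ to $\alpha$, and reflect by Lemma C. Then move the frequency from $\alpha$ to $\beta$, and reflect again. We find that $\tilde q<\tilde p<\beta$, that $\tilde p$ is a solution for $(\tilde q,\tilde t,\beta)$ for some $\tilde t>0$, and that

$$I_{\tilde q}(\tilde p)=I_q(p)<\infty. \tag{14}$$

For fixed $y\in\{q,p\}$, write $y'=\sigma_\alpha y$ and $\tilde y=\sigma_\beta y'$. Equation (13) gives $du(y')=g_\alpha(y')\,d\alpha$, and then

$$du(\tilde y)=\frac{y'-\beta}{\tilde y-\beta}\,\big[g_\alpha(y')\,d\alpha-g_\beta(y')\,d\beta\big].$$

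The map $(\alpha,\beta)\mapsto(\tilde q,\tilde p)$ therefore has nonzero Jacobian whenever

$$g_\beta(q')/g_\beta(p')\ne g_\alpha(q')/g_\alpha(p').$$

Fix $\alpha$, which fixes $p'<q'$. By Step 2, some $\beta\in(\alpha,p')$ satisfies this inequality. By the inverse function theorem, the image of $\Omega$ contains a neighborhood of the resulting pair $(\tilde q,\tilde p)$.

Hence (14) gives $I_{\tilde q}(\tilde p+\eta)=I_{\tilde q}(\tilde p)$ for small $\eta>0$. But $D(\beta\|\tilde p+\eta)<D(\beta\|\tilde p)$, contradicting the optimality of $\tilde p$. ∎

**Completion of the proof.** By Lemma D, for all $p,\rho,q$ and $t$,

$$V_q(t,\rho)=\min\{tD(\rho\|q),\,I_q(\rho)\}\le tD(\rho\|p)+I_q(p). \tag{15}$$

Suppose $D(\rho\|p)<D(\rho\|q)$. For a finite $b$ with $0<b\le I_q(\rho)$, take $t=b/D(\rho\|q)$ in (15), and then let $b\uparrow I_q(\rho)$. This gives

$$I_q(p)\ge\Big(1-\frac{D(\rho\|p)}{D(\rho\|q)}\Big)I_q(\rho),$$

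an inequality that also holds when $I_q(\rho)=0$.

Divide a compact segment in $\Delta\setminus\{q\}$ into $k$ equal parts. By (1), the factor in parentheses is at least $1-C/k^2$ for consecutive division points, with $C$ independent of $k$. Iterate in each direction and let $k\to\infty$. The values of $I_q$ at the two endpoints are then equal, possibly both infinite. So $I_q$ is constant on each component of $\Delta\setminus\{q\}$.

If $q\ne q'$, some $\rho$ strictly between them has $D(\rho\|q)=D(\rho\|q')$. Part 1 of Lemma B and (15), with $t\to\infty$, give $I_q(\rho)=I_{q'}(\rho)$. For $L\ge3$ there is one component for each $q$, so all the constants coincide. For $L=2$, the constant to the right of $q$ equals the constant to the left of $q'$ whenever $q<q'$, and again all coincide.

Thus $I_q(p)=c$ for all $p\ne q$, for a single $c\in[0,\infty]$. By (11), $J_q(E)=c$ for every ball $E$ missing $q$. Since $J_{q_0}(E_0)=1$, we have $c=1$. As $\mathcal U$ was arbitrary, (5) follows. ∎

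### Proof of Theorem 3

Lemma 1 and (8) concern one family and one pair of states at a time. Applying them to every pair proves that each individual expects to learn the state, and proves all the assertions that agreement holds.

For the remaining assertions, extend the profile of Lemma 2 one state at a time. Give both individuals the same benchmark $z$ in the new state. Choose $z$ so near the boundary that, for each earlier benchmark $x$, the entropy $D(x\|z)$ exceeds all relative entropies between earlier benchmarks. The profile remains compatible.

A reversal in individual 2's family still sends his posterior of $A$ to zero, which proves Part 3. Condition (4) and the converse in Part 2 follow as before, for each individual in turn.

For necessity in Part 1, let the priors be equal across the states other than $A$. Repeat the two-state argument, replacing each individual's density in state $B$ by the average of his densities in those states. The average of individual 2's $K-1$ density ratios then tends to zero uniformly near $\rho$, so each ratio does. Exchanging the individuals shows that both families are order-preserving. By Part 3, both are flat. ∎

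### Proof of Proposition 2

**(Part 1)** Let $\{i,j\}=\{1,2\}$, $\rho=\hat p^i$, $q=\hat p^j$ and $q'=1-q$. The two normalizing constants are equal, and $f_{q',m}(p)=f_{q,m}(1-p)$. The assumptions on $f$ give a number $\bar z$ such that

$$f(z)\le f(z')\quad\text{whenever }z\ge\max\{\bar z,|z'|\}. \tag{16}$$

Fix $\epsilon>0$. The uniform limit in the hypothesis is continuous. We can therefore choose $0<\eta<q-1/2$ such that $[\rho-3\eta,\rho+3\eta]\subset(1/2,1)$ and $f_{q',m}\le\epsilon f_{q,m}$ on this interval for large $m$.

Let $|x-\rho|\le\eta$ and $\ell(p)=e^{-nD(x\|p)}$. Split the integral $M_{q'}(x)$ into four parts. Below, $m$ is large and $c>0$ depends only on $\rho$ and $\eta$.

- For $p\le1/2-\eta$, we have $\ell(p)/\ell(1-p)=(p/(1-p))^{n(2x-1)}\le e^{-cn}$. This part is at most $e^{-cn}M_q(x)$.
- For $1/2-\eta<p<\rho-3\eta$, we have $\ell(p)\le e^{-cn}\ell(p+2\eta)$. Also $|p+2\eta-q|\le p-q'$, and $p-q'\ge q-1/2-\eta>0$. By (16), $f_{q',m}(p)\le f_{q,m}(p+2\eta)$. This part is at most $e^{-cn}M_q(x)$.
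- The part with $|p-\rho|\le3\eta$ is at most $\epsilon M_q(x)$.
- For $p>\rho+3\eta$, we have $\ell(p)\le e^{-cn}\ell(p-2\eta)$. By (16), $f_{q',m}(p)\le f_{q',m}(p-2\eta)$. This part is at most $e^{-cn}M_{q'}(x)$.

Consequently,

$$\frac{M_{q'}(x)}{M_q(x)}\le\frac{\epsilon+2e^{-cn}}{1-e^{-cn}}.$$

Since $\epsilon$ is arbitrary, uniform agreement follows from (3), Part 2 of Lemma 1, and the symmetry between the states.

**(Part 2)** We have $\hat p^1+\hat p^2-1>|\hat p^1-\hat p^2|$. Rapid variation and (16) therefore give the hypothesis of Part 1, and so uniform agreement. Uniform agreement implies asymptotic agreement.

Finally, suppose asymptotic agreement holds at all symmetric profiles. By Lemma 1, (4) holds for $(\rho,q,1-q)$ whenever $\rho,q>1/2$. Given $\lambda>1$, fix $q$ and take $\rho$ close enough to $1/2$ that there are numbers with

$$0<z_1<q-\rho<q+\rho-1<z_2<\lambda z_1.$$

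By (4) and (16), $f(mz_2)/f(mz_1)\to0$. As in Corollary 1, this implies $f(\lambda z)/f(z)\to0$. ∎
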